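# A Short Derivation of the Linear Minimax MSE–Ratio Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem, solved by Eldar and Merhav, of finding the linear estimator with the smallest worst-case ratio between its mean-squared error (MSE) and that of the Wiener estimator. The observation matrix has full column rank, and the noise covariance is known and positive definite. The signal covariance is diagonal in a given eigenbasis of the Fisher matrix, and its eigenvalues lie in given intervals, not all equal to $\{0\}$. We give a short, elementary proof of the closed-form solution, including its uniqueness among all linear estimators. Replacing the optimal MSE by its chord leaves the worst case unchanged and produces a game with an explicit saddle point. No reduction to diagonal estimators, duality theory or minimax theorem is needed. We then deduce the semidefinite programming (SDP) form of the solution. It holds as originally stated unless some, but not all, of the intervals are single points, in which case we supply a necessary correction.

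## 1 Introduction

A Wiener estimator [1] can be implemented only when the signal covariance is available. If the covariance is merely known to belong to some set, the traditional remedy is to minimize the largest MSE over that set. The solution is then typically the Wiener estimator of a least favorable covariance, and its optimality is certified by a saddle point [2, 3].

Eldar and Merhav proposed measuring the MSE against what could be achieved with the covariance known, first through a difference [4] and then through a ratio [5]. For the ratio, they found the optimal estimator in closed form up to one scalar [5, Theorem 2], and also as the solution of an SDP [5, Theorem 1]. Their proof reduces the estimator to diagonal form by projection and symmetry arguments, and passes to matrix inequalities by the $\mathcal S$-procedure. It then constructs dual certificates in two regimes and studies the monotonicity of the resulting function.

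Eldar [6] later gave a simpler treatment, which also allows uncertain noise. As we recall it, that treatment reduces to diagonal estimators, uses convexity to confine the eigenvalues to their endpoints, and solves the remaining optimization problems. Mittelman and Miller [7] introduced a generalized difference regret which, as we recall it, replaces the optimal MSE by a surrogate affine in the eigenvalues and recovers the estimator of [4] in the present model. These are the closest precedents for the first stage of our proof. We were unable to consult the texts of [6, 7], so our comparison with them rests on these recollections.

In this paper, we show that the ratio problem can be settled by the traditional saddle-point verification, once the optimal MSE is replaced by its chord. Optimality against *every* linear estimator then follows from the optimality of the Wiener estimator at a single covariance. This removes both the diagonalization and the scalar minimax problems that remain after an endpoint reduction. The monotonicity analysis is not needed either.

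The estimator is due to [5], and the individual tools are classical. Chords serve as convex envelopes of separable concave functions in [8], and the passage from a ratio to a parametrized difference, also used in [5], is the device of [9]. Our contribution is the short proof obtained by combining them.

Section 2 sets up the problem, and Section 3 proves the closed form. The SDP is deduced in Section 4, and Section 5 works out an example.

## 2 Problem Formulation

Vectors and matrices are written in boldface, $(\cdot)^*$ is the conjugate transpose, and $\mathbf A\ge0$ means that $\mathbf A$ is positive semidefinite. The observations are

$$\mathbf y=\mathbf H\mathbf x+\mathbf w,$$

where $\mathbf H$ is a known $n\times m$ matrix of rank $m$, and $\mathbf x,\mathbf w$ are uncorrelated with zero mean. The noise covariance $\mathbf C_w$ is known and positive definite. Fix a decomposition $\mathbf H^*\mathbf C_w^{-1}\mathbf H=\mathbf V\Lambda\mathbf V^*$ of the Fisher matrix, with $\mathbf V$ unitary and $\Lambda=\operatorname{diag}(\lambda_i)$, $\lambda_i>0$. The signal covariance is

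$$\mathbf C_x=\mathbf V\operatorname{diag}(\delta_i)\mathbf V^*,\qquad \boldsymbol\delta\in\mathcal U=\prod_{i=1}^m[l_i,u_i],\qquad 0\le l_i\le u_i .$$

We assume that $\mathcal U\ne\{\mathbf 0\}$, since otherwise the ratio below is nowhere defined.

The MSE of $\hat{\mathbf x}=\mathbf G\mathbf y$ is

$$J(\mathbf G,\boldsymbol\delta)=\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+\operatorname{Tr}\big((\mathbf I-\mathbf G\mathbf H)\mathbf C_x(\mathbf I-\mathbf G\mathbf H)^*\big),$$

which is affine in $\boldsymbol\delta$ for every $\mathbf G$. For $\mathbf d\in\mathbb R^m$ and $\mathbf D=\operatorname{diag}(d_i)$, let

$$\mathbf G_{\mathbf d}=\mathbf V\mathbf D\Lambda^{-1}\mathbf V^*\mathbf H^*\mathbf C_w^{-1}.$$

Since $\mathbf G_{\mathbf d}\mathbf H=\mathbf V\mathbf D\mathbf V^*$ and $\mathbf G_{\mathbf d}\mathbf C_w\mathbf G_{\mathbf d}^*=\mathbf V\mathbf D^2\Lambda^{-1}\mathbf V^*$,

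$$J(\mathbf G_{\mathbf d},\boldsymbol\delta)=\sum_{i=1}^m\Big(\frac{d_i^2}{\lambda_i}+(1-d_i)^2\delta_i\Big).\tag{1}$$

The Wiener estimator for the eigenvalues $\mathbf z\in\mathcal U$, denoted by $\mathbf W_{\mathbf z}$, is $\mathbf G_{\mathbf d}$ with $d_i=\lambda_iz_i/(1+\lambda_iz_i)$. By (1),

$$J(\mathbf W_{\mathbf z},\boldsymbol\delta)=\sum_{i=1}^m\frac{\delta_i+\lambda_iz_i^2}{(1+\lambda_iz_i)^2},\qquad M(\mathbf z):=J(\mathbf W_{\mathbf z},\mathbf z)=\sum_{i=1}^m\frac{z_i}{1+\lambda_iz_i}.\tag{2}$$

We will use its familiar optimality property,

$$J(\mathbf G,\mathbf z)\ge M(\mathbf z),\quad\text{with equality if and only if }\mathbf G=\mathbf W_{\mathbf z}.\tag{3}$$

To verify (3), take $\boldsymbol\delta=\mathbf z$ and $\mathbf C_y=\mathbf H\mathbf C_x\mathbf H^*+\mathbf C_w>0$. Then $\mathbf W_{\mathbf z}\mathbf C_y=\mathbf C_x\mathbf H^*$, because $d_i(z_i+1/\lambda_i)=z_i$. Completing the square gives $J(\mathbf G,\mathbf z)=M(\mathbf z)+\operatorname{Tr}\big((\mathbf G-\mathbf W_{\mathbf z})\mathbf C_y(\mathbf G-\mathbf W_{\mathbf z})^*\big)$.

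Our goal is to minimize, over all $m\times n$ matrices $\mathbf G$, the worst-case ratio

$$\rho(\mathbf G)=\sup_{\boldsymbol\delta\in\mathcal U\setminus\{\mathbf 0\}}\frac{J(\mathbf G,\boldsymbol\delta)}{M(\boldsymbol\delta)}\in[1,\infty].$$

Since $\mathcal U\setminus\{\mathbf 0\}$ is dense in $\mathcal U$,

$$\rho(\mathbf G)\le\gamma\quad\Longleftrightarrow\quad\Phi(\mathbf G,\gamma):=\max_{\boldsymbol\delta\in\mathcal U}\{J(\mathbf G,\boldsymbol\delta)-\gamma M(\boldsymbol\delta)\}\le0.\tag{4}$$

## 3 The Minimax Ratio Estimator

Define

$$\beta_i=\sqrt{(1+\lambda_il_i)(1+\lambda_iu_i)},\qquad\gamma_i^0=\frac{1+\lambda_iu_i}{1+\lambda_il_i}.$$

In the notation $\zeta_i=(u_i+l_i)/2$, $\epsilon_i=(u_i-l_i)/2$ of [5], we have $\beta_i^2=(1+\lambda_i\zeta_i)^2-\lambda_i^2\epsilon_i^2$ and $l_iu_i=\zeta_i^2-\epsilon_i^2$. The following is therefore [5, Theorem 2], with uniqueness made explicit.

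**Theorem 1.** *In the model of Section 2, let*

$$\hat d_i(\gamma)=\begin{cases}1-\dfrac{\sqrt\gamma}{\beta_i},&1\le\gamma\le\gamma_i^0;\\[2mm] \dfrac{\lambda_il_i}{1+\lambda_il_i},&\gamma\ge\gamma_i^0,\end{cases}\qquad t_i(\gamma)=\begin{cases}\dfrac1{\lambda_i}\Big(1-\dfrac{2\sqrt\gamma}{\beta_i}+\dfrac{\gamma(1-\lambda_i^2l_iu_i)}{\beta_i^2}\Big),&1\le\gamma\le\gamma_i^0;\\[2mm] \dfrac{(1-\gamma)l_i}{1+\lambda_il_i},&\gamma\ge\gamma_i^0.\end{cases}$$

*Then $\hat t(\gamma)=\sum_it_i(\gamma)$ has a smallest zero $\hat\gamma$ in $[1,\infty)$. The minimum of $\rho(\mathbf G)$ over all $m\times n$ matrices is $\hat\gamma$, and it is attained only by*

$$\widehat{\mathbf G}=\mathbf V\operatorname{diag}\big(\hat d_i(\hat\gamma)\big)\Lambda^{-1}\mathbf V^*\mathbf H^*\mathbf C_w^{-1}.$$

*Proof.* The proof has three stages: we replace $M$ by its chord, exhibit a saddle point, and choose $\gamma$.

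*The chord.* Let

$$L(\boldsymbol\delta)=\sum_{i=1}^m\frac{\delta_i+\lambda_il_iu_i}{\beta_i^2},\qquad\text{so that}\qquad M(\boldsymbol\delta)-L(\boldsymbol\delta)=\sum_{i=1}^m\frac{\lambda_i(\delta_i-l_i)(u_i-\delta_i)}{\beta_i^2(1+\lambda_i\delta_i)}.\tag{5}$$

Thus $L\le M$ on $\mathcal U$, with equality at the vertices. For $\gamma\ge1$ it follows that $J-\gamma M\le J-\gamma L$, again with equality at the vertices. The right-hand side is affine in $\boldsymbol\delta$, so it attains its maximum at a vertex. Hence, for every $\mathbf G$,

$$\Phi(\mathbf G,\gamma)=\max_{\boldsymbol\delta\in\mathcal U}\{J(\mathbf G,\boldsymbol\delta)-\gamma L(\boldsymbol\delta)\}.\tag{6}$$

*The saddle point.* For $\gamma\ge1$, define $\mathbf z=\mathbf z(\gamma)$ by

$$1+\lambda_iz_i=s_i:=\max\{1+\lambda_il_i,\ \beta_i/\sqrt\gamma\}.\tag{7}$$

Since $\beta_i\le1+\lambda_iu_i$, we have $\mathbf z\in\mathcal U$. By (2) and (5), the coefficient of $\delta_i$ in $J(\mathbf W_{\mathbf z},\boldsymbol\delta)-\gamma L(\boldsymbol\delta)$ is $1/s_i^2-\gamma/\beta_i^2$. Either this coefficient is zero, or it is negative and $z_i=l_i$. So $\boldsymbol\delta=\mathbf z$ is a maximizer over $\mathcal U$. Together with (3), this gives

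$$J(\mathbf W_{\mathbf z},\boldsymbol\delta)-\gamma L(\boldsymbol\delta)\ \le\ M(\mathbf z)-\gamma L(\mathbf z)\ \le\ J(\mathbf G,\mathbf z)-\gamma L(\mathbf z)\tag{8}$$

for all $\boldsymbol\delta\in\mathcal U$ and all $\mathbf G$. The second inequality is strict unless $\mathbf G=\mathbf W_{\mathbf z}$.

The formulas in the theorem simply spell out this saddle point. We have $s_i=\beta_i/\sqrt\gamma$ for $\gamma\le\gamma_i^0$, and $z_i=l_i$ for $\gamma\ge\gamma_i^0$. Therefore $\hat d_i(\gamma)=1-1/s_i$, that is, $\mathbf G_{\hat{\mathbf d}(\gamma)}=\mathbf W_{\mathbf z}$. In these two cases, the $i$th term of $M(\mathbf z)-\gamma L(\mathbf z)$ is, respectively,

$$\frac1{\lambda_i}\Big(1-\frac1{s_i}-\frac{s_i-1+\lambda_i^2l_iu_i}{s_i^2}\Big)\qquad\text{and}\qquad\frac{(1-\gamma)l_i}{1+\lambda_il_i},$$

which is $t_i(\gamma)$. Thus $M(\mathbf z)-\gamma L(\mathbf z)=\hat t(\gamma)$, and (6) and (8) yield

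$$\Phi(\mathbf G,\gamma)\ge\hat t(\gamma),\quad\text{with equality if and only if }\mathbf G=\mathbf G_{\hat{\mathbf d}(\gamma)}.\tag{9}$$

*The choice of $\gamma$.* The function $\hat t$ is continuous by (7). Also, $\hat t(1)\ge0$ because $M\ge L$, and $\hat t(\max_i\gamma_i^0)\le0$ because each $t_i$ is nonpositive there. So $\hat t$ has a smallest zero $\hat\gamma\ge1$, and is positive on $[1,\hat\gamma)$. By (4) and (9), no $\mathbf G$ satisfies $\rho(\mathbf G)\le\gamma$ when $1\le\gamma<\hat\gamma$, and $\widehat{\mathbf G}$ is the one matrix that does when $\gamma=\hat\gamma$. $\square$

The proof identifies $\widehat{\mathbf G}$ as the Wiener estimator for the eigenvalues $\mathbf z(\hat\gamma)$, an interpretation found in [5]. At $\gamma=1$, (9) gives the minimax difference regret estimator of [4].

Since $M(\boldsymbol\delta)\le J(\mathbf W_{\mathbf z},\boldsymbol\delta)$, it also follows from (8) that $\hat t(\gamma)=\max_{\mathcal U}(M-\gamma L)$. In particular, $\hat t$ is nonincreasing, so bisection on $[1,\max_i\gamma_i^0]$ with the test $\hat t(\gamma)>0$ converges to $\hat\gamma$. Moreover,

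$$\hat\gamma=\sup_{\boldsymbol\delta\in\mathcal U\setminus\{\mathbf 0\}}\frac{M(\boldsymbol\delta)}{L(\boldsymbol\delta)}.\tag{10}$$

The minimax ratio is thus the largest factor by which the optimal MSE exceeds its chord.

## 4 Semidefinite Programming Formulation of the Estimation Problem

We now deduce the SDP of [5, Theorem 1]. For real variables $\gamma,d_i,\tau_i,\alpha_i$, let

$$\mathbf F_i=\begin{bmatrix}\alpha_i&\frac{\tau_i\lambda_i^2+\lambda_i(\gamma-1)}2&\lambda_i(d_i-1)\\[1mm] \frac{\tau_i\lambda_i^2+\lambda_i(\gamma-1)}2&\tau_i\lambda_i(1+\lambda_i\zeta_i)+\lambda_i\zeta_i(\gamma-1)-\alpha_i\epsilon_i^2&d_i(1+\lambda_i\zeta_i)-\lambda_i\zeta_i\\[1mm] \lambda_i(d_i-1)&d_i(1+\lambda_i\zeta_i)-\lambda_i\zeta_i&1\end{bmatrix}.$$

**Theorem 2.** *In the model of Section 2, consider minimizing $\gamma$ subject to $\sum_i\tau_i\le0$ and $\mathbf F_i\ge0$, $1\le i\le m$, where the first row and column of $\mathbf F_i$ are deleted whenever $l_i=u_i$. The minimum is attained and equals $\hat\gamma$, and every solution satisfies $\mathbf G_{\mathbf d}=\widehat{\mathbf G}$.*

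*Proof.* Fix $i$ and drop it from the notation. Put

$$\phi(\delta)=\frac{d^2}\lambda+(1-d)^2\delta-\frac{\gamma\delta}{1+\lambda\delta},\qquad g(\delta)=d(1+\lambda\delta)-\lambda\delta,$$

and

$$Q(\delta)=\lambda(1+\lambda\delta)\big(\tau-\phi(\delta)\big)=\tau\lambda(1+\lambda\delta)+\lambda(\gamma-1)\delta-g(\delta)^2,$$

a polynomial of degree at most two. The quadratic form of the full matrix $\mathbf F$ at the vector $(\delta-\zeta,1,r)$ equals

$$Q(\delta)-\alpha(\delta-l)(u-\delta)+\big(r+g(\delta)\big)^2 .$$

Multiples of such vectors are dense in $\mathbb R^3$, so

$$\mathbf F\ge0\quad\Longleftrightarrow\quad Q(\delta)\ge\alpha(\delta-l)(u-\delta)\ \text{ for all }\delta\in\mathbb R.\tag{11}$$

Suppose that $l<u$. If $\mathbf F\ge0$, then $\alpha\ge0$, and so $Q\ge0$ on $[l,u]$. Conversely, if $Q\ge0$ on $[l,u]$, let $p$ be the affine function agreeing with $\sqrt Q$ at $l$ and $u$. Then $Q-p^2$ vanishes at both points, so it equals $\alpha(\delta-l)(u-\delta)$ for some $\alpha$, and (11) holds. (This is the quadratic case of the classical Markov–Lukács representation.) If $l=u$, the same quadratic form at $\delta=\zeta$ shows that the reduced matrix is positive semidefinite exactly when $Q(l)\ge0$.

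In either case, the $i$th constraint can be met if and only if $\tau_i\ge\max_{[l_i,u_i]}\phi_i$. By (1) and (2), these maxima sum to $\Phi(\mathbf G_{\mathbf d},\gamma)$. Hence, by (4), $(\gamma,\mathbf d)$ extends to a feasible point if and only if $\rho(\mathbf G_{\mathbf d})\le\gamma$. Theorem 1 completes the proof. $\square$

**Remark.** No rows are deleted in [5], so Theorem 2 is the original statement when all $l_i<u_i$. Keeping the full matrices can only shrink the feasible set, and we check the two remaining cases.

If all $l_i=u_i$, then $\hat\gamma=1$. The point $\gamma=1$, $d_i=\hat d_i(1)$, $\tau_i=0$, $\alpha_i=\lambda_i^2(1-d_i)^2$ satisfies (11), so the original statement holds here too.

If $l_j=u_j$ and $l_k<u_k$ for some $j,k$, then the program with full matrices has no solution, so a correction is necessary. To see this, note that $\hat\gamma>1$ by (5) and (10), and write $\mathbf l=(l_i)$.

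- If $\mathbf l=\mathbf 0$, then $\tau_i\ge\phi_i(0)=d_i^2/\lambda_i$ forces all $\tau_i=d_i=0$. Condition (11) for the index $j$ then forces $\gamma=1<\hat\gamma$. The program is therefore infeasible.
- If $\mathbf l\ne\mathbf 0$, every $\gamma>\hat\gamma$ is feasible. Indeed, $\Phi(\widehat{\mathbf G},\gamma)\le(\hat\gamma-\gamma)M(\mathbf l)<0$, so we may take all $\tau_i>\max\phi_i$, and then a large $\alpha_i$ satisfies (11) wherever $l_i=u_i$. But $\gamma=\hat\gamma$ would force $\mathbf d=\hat{\mathbf d}(\hat\gamma)$ and $\tau_j=\phi_j(l_j)$. This gives $Q_j(l_j)=0$ and $Q_j'(l_j)=\lambda_j(\hat\gamma-1)/(1+\lambda_jl_j)>0$, contradicting (11). The infimum is therefore not attained.

Theorem 1 needs no such correction.

## 5 Example of the Minimax Ratio Estimator

Let $m=1$ and $l>0$, and take $z=\sqrt{lu}$. Comparing (2) with (5) shows that

$$J(\mathbf W_z,\delta)=\frac{\beta^2}{(1+\lambda z)^2}\,L(\delta).$$

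The left-hand side is at least $M(\delta)$, with equality at $\delta=z$. Hence (10) gives

$$\hat\gamma=\frac{(1+\lambda l)(1+\lambda u)}{(1+\lambda\sqrt{lu})^2},$$

and (7) gives $z(\hat\gamma)=\sqrt{lu}$. At every noise level, the minimax ratio estimator is therefore the Wiener estimator matched to the geometric mean of the two variance bounds.

## References

[1] N. Wiener, *The Extrapolation, Interpolation and Smoothing of Stationary Time Series*, New York, NY: Wiley, 1949.

[2] S. A. Kassam and T. L. Lim, "Robust Wiener filters," *J. Franklin Inst.*, vol. 304, pp. 171–185, 1977.

[3] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 328–340, 1984.

[4] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation in linear models," CCIT Report 422, Technion, May 2003.

[5] Y. C. Eldar and N. Merhav, "Robust linear estimation under a minimax MSE–ratio criterion," CCIT Report 449, Technion, Oct. 2003. Journal version: "Minimax MSE-ratio estimation with signal covariance uncertainties," *IEEE Trans. Signal Processing*, vol. 53, 2005. Theorem numbers and the remark in Section 4 refer to the report.

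[6] Y. C. Eldar, "Robust competitive estimation with signal and noise covariance uncertainties," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[7] R. Mittelman and E. L. Miller, "Robust estimation of a random parameter in a Gaussian linear model with joint eigenvalue and elementwise covariance uncertainties," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[8] J. E. Falk and R. M. Soland, "An algorithm for separable nonconvex programming problems," *Management Science*, vol. 15, pp. 550–569, 1969.

[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, pp. 492–498, 1967.
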